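\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\new}{\mathrm{new}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Counting Multipliers: A Short Proof of the Recovery Guarantee\\ for Maximum Optimality Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main guarantee of Sun, Liu and Li (2023) for their \textit{maximum optimality margin} method. The guarantee says that after $T$ separable training samples, the method recovers the optimal solution of a new linear program with probability $1-O(1/\sqrt{T})$, where the constant does not involve the number of variables. The original argument passes through (i) a Lipschitz estimate for the training loss, (ii) a general stability theorem, and (iii) a generalization bound for that loss. Our proof needs none of the three. In the manner of the classical leave-one-out analysis of support vector machines, it writes down the first-order condition of the training problem and counts the samples that carry large multipliers. It gives smaller constants and covers every regularization parameter. We also show that (i) and (iii) are false as stated, so the new proof closes a gap, and we recover the authors' suboptimality bound for inseparable data.
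\end{abstract}

\section{Introduction}

Contextual and inverse linear programming ask a learner to solve a linear program whose objective is hidden and must be inferred from side information. \citet{sun2023} proposed the maximum optimality margin (MOM) method for both problems. It fits a linear model of the objective so that each observed optimal basis has large reduced costs. In this paper, we revisit their guarantee that the fitted model reproduces the optimal solution of a new instance, and we derive it from a counting argument of half a page.

We begin with the setting and the statement to be proved. The downstream problem is the linear program (LP)
\begin{align*}
\mathrm{LP}(c,A,b)\coloneqq\min\ & c^\top x,\\
\text{s.t. }& Ax=b,\ x\ge0,
\end{align*}
with $n$ variables and $m$ equality constraints. Each instance comes with covariates $z\in\mathbb{R}^d$.

\medskip\noindent\textbf{Contextual and inverse LP}

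Tuples $(c_t,A_t,b_t,z_t)$, $t=1,\dots,T$, are drawn independently from a distribution $\mathcal{P}$. The learner sees $(A_t,b_t,z_t)$ and the optimal solution $x_t^*$, and need not see $c_t$. For one further draw it receives $(A_\new,b_\new,z_\new)$ and returns a prediction $\hat x_\new$ of $x^*_\new$. The main guarantee of \citet[Proposition 1]{sun2023} is that, for separable data, MOM satisfies
\begin{equation}\label{eq:target}
\E\left[\mathbb{P}(\hat x_\new=x^*_\new)\right]\ge1-\frac{28+8\bar\Theta^2+7m\bar\sigma^2}{\sqrt T}.
\end{equation}
The probability is over the new sample and the expectation is over the training data. The constant $\bar\Theta$ bounds the norm of a separating parameter, and $\bar\sigma$ bounds the inverse of the optimal basis matrix. Under the same assumptions and for the same estimator, we prove \eqref{eq:target} with the numerator reduced to $\max\{\bar\Theta^2,\,1+m\bar\sigma^2\}$.

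Three lines of earlier work bear on this result.

\medskip\noindent\textbf{Stability of regularized estimators}

The only earlier argument for \eqref{eq:target} that we know is the original one. It estimates the Lipschitz constant of the training loss and inserts it into a theorem of \citet{shalev2010}, which builds on \citet{bousquet2002}. This yields a bound on the expected test loss \citep[Proposition 2]{sun2023}, from which \eqref{eq:target} follows by Markov's inequality. However, the loss is a sum of $n-m$ terms, and its expectation admits no bound free of $n$ (see Section \ref{sec:disc}). We therefore count mistakes directly and never estimate the test loss.

\medskip\noindent\textbf{Leave-one-out bounds for support vector machines}

The ideas in our proof come from this literature. Charging each leave-one-out mistake to a dual multiplier goes back to \citet{vc1974} for hard margins, and \citet{raginsky2026} give a short recent account. Related bounds that cover soft margins are due to \citet{jaakkola1999}, \citet{joachims2000} and \citet{vapnik2000}, and multiclass versions to \citet{monfrini2008} and \citet{dhar2018}. \citet{zhang2003} bounds the effect of deleting a point by the multiplier of that point. Our inequality \eqref{eq:move} is the analogue for a block of multipliers, and our count is closest to that of Joachims. We control the total of the multipliers by taking an inner product with the separating parameter, as in the perceptron proof of \citet{novikoff1962}. Our contribution is to observe that these ideas give \eqref{eq:target} at once when the multipliers of each LP are added into a single weight. No result from these papers is assumed.

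\medskip\noindent\textbf{Other estimators for inverse optimization}

For noiseless data, \citet{fatemi2026} use scenario optimization to obtain mistake probabilities of order $p/T$, where $p$ is the number of parameters. \citet{kitaoka2026} bounds the number of mistakes of several online methods under a uniform margin. These results concern other algorithms. So do the online results of \citet[Propositions 4 and 5]{sun2023}, which we do not revisit.

\section{LP Optimality and the Algorithm}

This section fixes notation and recalls the estimator. The three assumptions in this paper are those of \citet{sun2023}. For an optimal solution $x^*$, let $\mathcal{B}^*=\{i:x_i^*>0\}$ and $\mathcal{N}^*=[n]\setminus\mathcal{B}^*$. Subscripts select columns of $A$ and entries of vectors. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm.

\begin{assumption}[Nondegeneracy]\label{as:nondeg}
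Each sampled LP has exactly one optimal solution, $|\mathcal{B}^*|=m$, and any $m$ columns of $A$ are linearly independent.
\end{assumption}

Fix a sample $D=(c,A,b,z)$. For $i\in\mathcal{N}^*$, let $v_i\in\mathbb{R}^n$ equal $1$ in coordinate $i$, equal $-A_{\mathcal{B}^*}^{-1}A_i$ on $\mathcal{B}^*$, and vanish elsewhere. Put $W_i\coloneqq v_iz^\top$. If a parameter $\Theta\in\mathbb{R}^{n\times d}$ predicts the objective $\hat c=\Theta z$, then
\[
\langle W_i,\Theta\rangle=\hat c^\top v_i=\hat c_i-\hat c_{\mathcal{B}^*}^\top A_{\mathcal{B}^*}^{-1}A_i
\]
is the predicted \textit{reduced cost} of variable $i$. The only fact we need about LPs is the optimality test of the simplex method.

\begin{lemma}\label{lem:opt}
Under Assumption \ref{as:nondeg}, every feasible $x$ satisfies
\[
(\Theta z)^\top(x-x^*)=\sum_{i\in\mathcal{N}^*}x_i\langle W_i,\Theta\rangle.
\]
In particular, if $\langle W_i,\Theta\rangle>0$ for all $i\in\mathcal{N}^*$, then $x^*$ is the only optimal solution of $\mathrm{LP}(\Theta z,A,b)$.
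\end{lemma}

\subsection{Maximum optimality margin}

MOM penalizes each reduced cost by the amount it falls short of one. After its slack variables are eliminated, the training problem of \citet{sun2023} on samples $D_1,\dots,D_T$ reads
\begin{equation}\label{eq:mom}
\hat\Theta\coloneqq\argmin_{\Theta\in\mathcal{K}}\ \frac\lambda2\|\Theta\|^2+\frac1T\sum_{t=1}^Tl(D_t;\Theta),
\qquad
l(D;\Theta)\coloneqq\sum_{i\in\mathcal{N}^*}\bigl(1-\langle W_i,\Theta\rangle\bigr)_+,
\end{equation}
where $\lambda>0$ and $\mathcal{K}=\{\Theta:\|\Theta\|\le\bar\Theta\}$. As in their analysis, the regularizer uses the Frobenius norm, so the minimizer is unique. The prediction $\hat x_\new$ is any optimal solution of $\mathrm{LP}(\hat\Theta z_\new,A_\new,b_\new)$.

\section{Theoretical Analysis}

We treat the separable case first, since its proof stands alone, and then adapt the argument to inseparable data. Both cases use the following normalization.

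\begin{assumption}[Boundedness]\label{as:bdd}
Almost surely under $\mathcal{P}$:
\begin{itemize}
\item[(a)] the spectral norm of $A_{\mathcal{B}^*}^{-1}$ is at most $\bar\sigma$;
\item[(b)] $\|z\|_2\le1$;
\item[(c)] no entry of $A$, $b$ or $c$ exceeds $1$ in absolute value;
\item[(d)] every feasible $x$ has $\|x\|_2\le1$.
\end{itemize}
\end{assumption}

Since $\|A_i\|_2^2\le m$, the assumption gives
\begin{equation}\label{eq:R}
\|W_i\|^2=\bigl(1+\|A_{\mathcal{B}^*}^{-1}A_i\|_2^2\bigr)\|z\|_2^2\le R^2,\qquad R\coloneqq\sqrt{1+m\bar\sigma^2}.
\end{equation}

\subsection{Separable case}

\begin{assumption}\label{as:sep}
Some $\Theta^*$ with $\|\Theta^*\|\le\bar\Theta$ satisfies $\langle W_i,\Theta^*\rangle\ge1$ for all $i\in\mathcal{N}^*$, almost surely under $\mathcal{P}$.
\end{assumption}

\begin{proposition}\label{prop:main}
Under Assumptions \ref{as:nondeg}, \ref{as:bdd} and \ref{as:sep}, for every $T\ge1$ and $\lambda>0$, the estimator \eqref{eq:mom} satisfies
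\begin{equation}\label{eq:main}
\E\left[\mathbb{P}(\hat x_\new\ne x^*_\new)\right]\le\frac{\bar\Theta^2\max\{\lambda T,\,R^2\}}{T+1}.
\end{equation}
In particular, for $\lambda=1/\sqrt T$,
\begin{equation}\label{eq:sqrt}
\E\left[\mathbb{P}(\hat x_\new=x^*_\new)\right]\ge1-\frac{\max\{\bar\Theta^2,\,1+m\bar\sigma^2\}}{\sqrt T}.
\end{equation}
\end{proposition}

The choice $\lambda=1/\sqrt T$ is that of \citet{sun2023}, so \eqref{eq:sqrt} contains \eqref{eq:target} for every $T$. The proof, in Appendix \ref{pf:main}, trains on the $T$ samples together with the new one. The first-order condition then assigns a nonnegative weight to each sample. Separability bounds the total weight, and a sample of small weight is still solved correctly after it is deleted from the training set. Hence few samples are leave-one-out mistakes, and the new sample is no more likely to be one than any other.

The bound also shows that less regularization gives a faster rate. For $\lambda\le R^2/T$, the right-hand side of \eqref{eq:main} is $\bar\Theta^2(1+m\bar\sigma^2)/(T+1)$. \citet[Proposition 5]{sun2023} obtain the rate $1/T$ from a separate perceptron algorithm.

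\subsection{Inseparable case}

We now drop Assumption \ref{as:sep}, let $\bar\Theta>0$ be arbitrary, and compare with $l^*\coloneqq\min_{\Theta\in\mathcal{K}}\E[l(D_\new;\Theta)]$. The suboptimality loss of a fixed parameter is
\[
l_{\mathrm{sub}}(\Theta)\coloneqq\E\left[\max_x\ (\Theta z_\new)^\top(x^*_\new-x)\right],
\]
where $x$ ranges over the feasible region of the new LP.

\begin{proposition}\label{prop:insep}
Under Assumptions \ref{as:nondeg} and \ref{as:bdd}, we have $l_{\mathrm{sub}}(\Theta)\le\E[l(D_\new;\Theta)]$ for every $\Theta$. For $\lambda=1/\sqrt T$, the estimator \eqref{eq:mom} satisfies
\begin{align}
\E[l_{\mathrm{sub}}(\hat\Theta)]&\le l^*+\frac{2+8\bar\Theta^2+2m\bar\sigma^2}{\sqrt T},\label{eq:sub}\\
\E[l(D_\new;\hat\Theta)]&\le l^*+\frac{\bar\Theta^2/2+(n-m)^2R^2}{\sqrt T}.\label{eq:loss}
\end{align}
\end{proposition}

Inequality \eqref{eq:sub} gives Proposition 3 of \citet{sun2023} with a smaller constant. We read that result in expectation over the training data, which is the sense in which they derive it. Inequality \eqref{eq:loss} replaces their Proposition 2. Unlike their statement it depends on $n$, and the next section shows that some such dependence is necessary.

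\section{Discussions}\label{sec:disc}

Why not bound the test loss and apply Markov's inequality? Proposition 2 of \citet{sun2023} asserts that
\begin{equation}\label{eq:false}
\E[l(D_\new;\hat\Theta)]\le l^*+\frac{28+8\bar\Theta^2+7m\bar\sigma^2}{\sqrt{T+1}}.
\end{equation}
Its proof takes $l$ to be $(2+\sqrt m\bar\sigma)$-Lipschitz, but that calculation drops a sum over the nonbasic variables. The conclusion itself fails, even for separable data.

\begin{proposition}\label{prop:example}
For all $T\ge1$ and $n\ge2$, there is a distribution satisfying Assumptions \ref{as:nondeg}, \ref{as:bdd} and \ref{as:sep} with $m=d=\bar\sigma=1$ and $\bar\Theta=2$ for which
\[
\E[l(D_\new;\hat\Theta)]\ge\frac{n-1}{2e(T+1)}.
\]
\end{proposition}

Here $l^*=0$ and the right-hand side of \eqref{eq:false} is $67/\sqrt{T+1}$, so \eqref{eq:false} is false once $n-1>134e\sqrt{T+1}$. In the example, one rare sample misses the margin in all its nonbasic variables at once. The loss charges that sample $n-1$ times, while a count of mistakes charges it at most once.

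\medskip\noindent\textbf{Concluding remarks.} The recovery guarantee and the suboptimality bound of \citet{sun2023} both hold with their stated constants, although the intermediate bound \eqref{eq:false} does not. The recovery guarantee uses the LP only through Lemma \ref{lem:opt} and \eqref{eq:R}. Its proof therefore applies to any prediction problem in which finitely many strict homogeneous linear inequalities in the parameter certify a correct answer, whatever their number.

\begin{thebibliography}{99}
\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \textit{Journal of Machine Learning Research} 2:499--526, 2002.

\bibitem[Dhar et~al.(2018)]{dhar2018}
S.~Dhar, V.~Cherkassky and M.~Shah. Multiclass Universum SVM. arXiv:1808.08111, 2018.

\bibitem[Fatemi et~al.(2026)]{fatemi2026}
P.~Fatemi, H.~Maskan, S.~Sra and P.~Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.

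\bibitem[Jaakkola and Haussler(1999)]{jaakkola1999}
T.~Jaakkola and D.~Haussler. Probabilistic kernel regression models. \textit{Workshop on Artificial Intelligence and Statistics}, 1999.

\bibitem[Joachims(2000)]{joachims2000}
T.~Joachims. Estimating the generalization performance of an SVM efficiently. \textit{International Conference on Machine Learning}, 2000.

\bibitem[Kitaoka(2026)]{kitaoka2026}
A.~Kitaoka. Online inverse integer linear optimization via small-gradient skipping: Constant regret and finite mistakes. arXiv:2609.09809, 2026.

\bibitem[Monfrini and Guermeur(2008)]{monfrini2008}
E.~Monfrini and Y.~Guermeur. A quadratic loss multi-class SVM. arXiv:0804.4898, 2008.

\bibitem[Novikoff(1962)]{novikoff1962}
A.~B.~J. Novikoff. On convergence proofs on perceptrons. \textit{Symposium on the Mathematical Theory of Automata}, 615--622, 1962.

\bibitem[Raginsky and Recht(2026)]{raginsky2026}
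M.~Raginsky and B.~Recht. Separating geometry from probability in the analysis of generalization. arXiv:2604.19560, 2026.

\bibitem[Rockafellar(1970)]{rockafellar1970}
R.~T. Rockafellar. \textit{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Shalev-Shwartz et~al.(2010)]{shalev2010}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan. Learnability, stability and uniform convergence. \textit{Journal of Machine Learning Research} 11:2635--2670, 2010.

\bibitem[Sun et~al.(2023)]{sun2023}
C.~Sun, S.~Liu and X.~Li. Maximum optimality margin: A unified approach for contextual linear programming and inverse linear programming. arXiv:2301.11260, 2023.

\bibitem[Vapnik and Chapelle(2000)]{vapnik2000}
V.~Vapnik and O.~Chapelle. Bounds on error expectation for support vector machines. \textit{Neural Computation} 12:2013--2036, 2000.

\bibitem[Vapnik and Chervonenkis(1974)]{vc1974}
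V.~Vapnik and A.~Chervonenkis. \textit{Theory of Pattern Recognition} (in Russian). Nauka, 1974.

\bibitem[Zhang(2003)]{zhang2003}
T.~Zhang. Leave-one-out bounds for kernel methods. \textit{Neural Computation} 15:1397--1437, 2003.
\end{thebibliography}

\appendix

\section{Proofs}

We use one outside fact, the first-order condition. At a minimizer of a finite sum of real-valued convex functions, one can choose a subgradient of each summand so that these add up to zero. For a minimizer over a closed convex set, they add up to minus a vector of the normal cone \citep[Theorems 23.8 and 27.4]{rockafellar1970}.

\subsection{Proof of Lemma \ref{lem:opt}}

\begin{proof}
Solving $Ax=b$ for the basic variables gives $x-x^*=\sum_{i\in\mathcal{N}^*}x_iv_i$. The inner product with $\Theta z$ is the stated identity. If $x\ne x^*$, then $x_i>0$ for some $i\in\mathcal{N}^*$, so positive reduced costs make $x$ strictly worse than $x^*$.
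\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}\label{pf:main}

\begin{proof}
Put $\mu=\lambda T$ and $D_0=D_\new$, and write $W_{ti}$ for the matrices of sample $D_t$. Let $U$ minimize
\begin{equation}\label{eq:full}
\frac\mu2\|\Theta\|^2+\sum_{t=0}^T\sum_i\bigl(1-\langle W_{ti},\Theta\rangle\bigr)_+
\end{equation}
over all matrices, and let $U_t$ be the minimizer when sample $t$ is left out. Since $\Theta^*$ has zero loss, none of these minimizers has larger norm than $\Theta^*$. They all lie in $\mathcal{K}$, and so $U_0=\hat\Theta$.

The first-order condition for $U$ is
\begin{equation}\label{eq:foc}
\mu U=\sum_{t,i}\alpha_{ti}W_{ti},\qquad
\alpha_{ti}\in[0,1],\qquad
\alpha_{ti}=\begin{cases}1&\text{if }\langle W_{ti},U\rangle<1,\\0&\text{if }\langle W_{ti},U\rangle>1.\end{cases}
\end{equation}
Call $a_t\coloneqq\sum_i\alpha_{ti}$ the weight of sample $t$. Taking the inner product of \eqref{eq:foc} with $\Theta^*$ bounds the total weight:
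\begin{equation}\label{eq:total}
\sum_ta_t\le\sum_{t,i}\alpha_{ti}\langle W_{ti},\Theta^*\rangle=\mu\langle U,\Theta^*\rangle\le\mu\bar\Theta^2.
\end{equation}

Next fix $t$. The matrix $U_t$ satisfies its own version of \eqref{eq:foc}, with multipliers $\beta_{si}$ for $s\ne t$. Subtract the two conditions and take the inner product with $U-U_t$:
\[
\mu\|U-U_t\|^2=\sum_{s\ne t}\sum_i(\alpha_{si}-\beta_{si})\langle W_{si},U-U_t\rangle+\sum_i\alpha_{ti}\langle W_{ti},U-U_t\rangle.
\]
Each term of the double sum is nonpositive, because in \eqref{eq:foc} a strictly larger reduced cost never receives a larger multiplier. By \eqref{eq:R}, the last sum is at most $Ra_t\|U-U_t\|$. Hence
\begin{equation}\label{eq:move}
\|U-U_t\|\le Ra_t/\mu.
\end{equation}

Call $t$ \textit{bad} if $\langle W_{ti},U_t\rangle\le0$ for some $i$. For such an $i$ there are two cases. If $\langle W_{ti},U\rangle<1$, then $a_t\ge\alpha_{ti}=1$. Otherwise $1\le\langle W_{ti},U-U_t\rangle\le R^2a_t/\mu$ by \eqref{eq:move}. Thus every bad index has weight at least $\min\{1,\mu/R^2\}$, and by \eqref{eq:total} at most $\bar\Theta^2\max\{\mu,R^2\}$ indices are bad.

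The samples are i.i.d., so all $T+1$ indices are bad with the same probability. By Lemma \ref{lem:opt}, $\hat x_\new=x^*_\new$ unless index $0$ is bad. This proves \eqref{eq:main}. For $\lambda=1/\sqrt T$, if $R^2\le\sqrt T$ then the bound \eqref{eq:main} is at most $\bar\Theta^2/\sqrt T$, and if $R^2>\sqrt T$ then the right-hand side of \eqref{eq:sqrt} is negative.
\end{proof}

\subsection{Proof of Proposition \ref{prop:insep}}

\begin{proof}
Let $h(D;\Theta)=\max_x(\Theta z)^\top(x^*-x)$ over feasible $x$. Lemma \ref{lem:opt} and $0\le x_i\le1$ give $h\le l$, which is the first claim. Since $\|(x^*-x)z^\top\|\le2$, the function $h$ is $2$-Lipschitz in $\Theta$ and is at most $2\bar\Theta$ on $\mathcal{K}$.

Keep the notation of Appendix \ref{pf:main} with $\mu=\sqrt T$, but now minimize over $\mathcal{K}$, so that again $U_0=\hat\Theta$. Condition \eqref{eq:foc} holds with $\rho U$ in place of $\mu U$, where $\rho\ge\mu$, and $\rho>\mu$ only if $\|U\|=\bar\Theta$. Let $\rho_t$ be the corresponding number for $U_t$, and put $\delta_t=\|U-U_t\|$. The subtraction that led to \eqref{eq:move} now gives
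\[
Ra_t\delta_t\ge\langle\rho U-\rho_tU_t,\,U-U_t\rangle
=\frac{\rho+\rho_t}2\,\delta_t^2+\frac{\rho-\rho_t}2\bigl(\|U\|^2-\|U_t\|^2\bigr).
\]
The last term is nonnegative: if $\rho\ne\rho_t$, the larger of the two belongs to a matrix on the boundary of $\mathcal{K}$. Therefore
\begin{equation}\label{eq:move2}
\delta_t\le\frac{2Ra_t}{\rho+\mu}.
\end{equation}

Let $L=\sum_{t=0}^Tl(D_t;U)$. Summing the identities $\alpha_{ti}(1-\langle W_{ti},U\rangle)=(1-\langle W_{ti},U\rangle)_+$ gives $\sum_ta_t=L+\rho\|U\|^2$. We obtain
\begin{equation}\label{eq:two}
\sum_t\delta_t\le\frac{RL}\mu+2R\bar\Theta^2,\qquad \E[L]\le(T+1)l^*+\frac\mu2\bar\Theta^2.
\end{equation}
The first inequality sums \eqref{eq:move2}. The second compares the value of \eqref{eq:full} at $U$ with its value at a parameter attaining $l^*$.

Then
\begin{align*}
\E[l_{\mathrm{sub}}(\hat\Theta)]
&=\frac1{T+1}\E\Bigl[\sum_th(D_t;U_t)\Bigr]\\
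&\le\frac1{T+1}\E\Bigl[L+2\sum_t\delta_t\Bigr]\\
&\le l^*+\frac1\mu\Bigl(2Rl^*+\frac{\bar\Theta^2}2+\frac{5R\bar\Theta^2}\mu\Bigr).
\end{align*}
The three lines use, in order, the symmetry of the samples, the Lipschitz property together with $h\le l$, and \eqref{eq:two} together with $\mu^2\le T+1$. If $l^*\le2\bar\Theta$ and $R\le\mu$, the bracket is at most $4R\bar\Theta+\frac{11}2\bar\Theta^2\le2R^2+8\bar\Theta^2$, which gives \eqref{eq:sub}. In the remaining cases \eqref{eq:sub} follows from $h\le2\bar\Theta$: either $2\bar\Theta<l^*$, or $2\bar\Theta<2R\bar\Theta/\mu\le(R^2+\bar\Theta^2)/\mu$.

Finally, $l$ is $(n-m)R$-Lipschitz, and \eqref{eq:move2} with $a_t\le n-m$ gives $\delta_t\le(n-m)R/\mu$. Hence
\[
l(D_t;U_t)\le l(D_t;U)+(n-m)^2R^2/\mu.
\]
Averaging over $t$, taking expectations and using the bound on $\E[L]$ proves \eqref{eq:loss}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:example}}

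\begin{proof}
Take $A=(1,\dots,1)$, $b=1$ and $c=(0,1,\dots,1)^\top$, so that $x^*$ is the first unit vector $e_1$. Let $z=1/2$ with probability $1/(T+1)$, and $z=1$ otherwise. The parameter is a vector $\Theta\in\mathbb{R}^n$, and the reduced costs are $(\Theta_i-\Theta_1)z$ for $i\ge2$. All three assumptions hold, with $\Theta^*=-2e_1$. (At $z=1$ the loss falls from $n-1$ to $0$ between $\Theta=0$ and $\Theta=-e_1$, so its Lipschitz constant is at least $n-1$.)

By uniqueness and symmetry, the differences $\hat\Theta_i-\hat\Theta_1$ for $i\ge2$ share one value $r$. We have $r>0$, because $r\le0$ makes the objective in \eqref{eq:mom} at least $n-1$, while $-\varepsilon e_1$ does better for small $\varepsilon>0$. So the predicted LP also has a unique solution.

With probability $(T/(T+1))^T\ge1/e$, every training sample has $z=1$. In that event $r\le1$, since otherwise $\hat\Theta/r$ would have zero training loss and smaller norm. Independently, the new sample has $z=1/2$ with probability $1/(T+1)$, and its loss is then $(n-1)(1-r/2)\ge(n-1)/2$. Multiplying the three factors gives the bound.
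\end{proof}

\end{document}
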